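# A Short Proof of the Error Bounds for Latent Space Model Fitting on Networks with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space models describe a network through low dimensional positions of its nodes. Ma and Ma proved error bounds for fitting them by trace penalization and by projected gradient descent, allowing an edge covariate and model mis-specification. We give short proofs of both results. The analysis of gradient descent rests on one inequality used twice. The first use shows that the iterates never leave a set on which the error is at the statistical level. The second shows that outside this set they contract with no additive error. The argument also weakens the signal strength condition and removes the condition number from the limiting error for the logit matrix.

## 1 Introduction

In a latent space model [6], each node has an unobserved position, and the positions govern which edges form. Ma and Ma [9] (see also the journal version [10]) fit such models to large networks by minimizing a logistic loss. Their main result, Theorem 4.4 of [9], says that projected gradient descent on the positions converges linearly down to the statistical error. It allows a covariate, a sparse network, and a latent matrix that is only approximately of low rank. Their Theorem 4.3 bounds the error of a convex relaxation, and Theorems 4.1 and 4.2 are the exact low rank cases.

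The proof in [9] expands the error after one step into five terms and balances them using co-coercivity of the population gradient. The resulting recursion gains an additive error at every step, so a further induction is needed to keep the iterates near the truth. In this paper we follow the value of the loss instead, which avoids both tasks.

### 1.1 Main contributions

1. We prove the theorem on gradient descent from a growth bound for the loss and a single one-step inequality. The one-step inequality needs only smoothness and ordinary convexity of the logistic loss.

2. One short lemma replaces the cone lemma and the two identifiability lemmas of [9]. The theorem on the convex method follows from it in a few lines.

3. The conclusions are stronger. The signal condition becomes an upper bound on the step size, and the limiting Frobenius errors no longer involve the condition number.

The only non-elementary result we quote is the usual spectral norm bound for a random graph. Three details of the printed statements in [9] need correction. Section 5 lists them, and the appendix shows that the two substantive corrections are necessary.

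### 1.2 Other related works

The closest argument is that of Necoara, Nesterov and Glineur [12], who combine a three-point inequality with quadratic growth to prove linear convergence on convex problems. We adapt it to a noisy factored problem. Viewing such a problem as a convex function of a smooth map follows Drusvyatskiy and Lewis [4] and Charisopoulos et al. [1]. The latter also treat recovery up to a tolerance, for sharp nonsmooth losses. Monotonicity of the loss has been used to confine gradient iterates, for example in [11].

The comparison between factors and Gram matrices is due to Tu et al. [14], and we include a proof with a weaker constant. The basic inequality for penalized estimators is standard [7]. Separating the covariate by trace duality is an idea of [9].

Other analyses of factored gradient descent address different settings. Chen and Wainwright [2] work with local descent and smoothness conditions. Cui and Xu [3] treat unprojected descent with an exactly low rank target by adding a regularizer that leaves the updates unchanged. Tian, Sun and He [13] study convergence to the maximum likelihood estimator in well-specified network models with bounded parameters and no covariate.

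### 1.3 Organization

Sections 2 and 3 recall the models and methods. Section 4 states the results, and Section 5 compares them with the printed statements of [9]. The proofs are in Section 6.

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the Frobenius, operator, nuclear and entrywise maximum norms. The all-one vector is $\mathbf 1$, and $O(k)$ is the orthogonal group. The function $\sigma(v)=1/(1+e^{-v})$ acts entrywise. The letters $c,C$ denote positive universal constants.

## 2 Latent space models

Let $n\ge2$. We observe an adjacency matrix $A$ and a deterministic covariate matrix $X$. Both are $n\times n$ and symmetric with zero diagonal. For $i<j$, the $A_{ij}$ are independent Bernoulli variables with means $\sigma(\Theta_{ij})$, where
$$\Theta=\alpha\mathbf 1^\top+\mathbf 1\alpha^\top+\beta X+G,\qquad G\succeq0,\quad G\mathbf 1=0. \tag{1}$$
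As in [9, eq. (8)], for some $M_1\ge M_2\ge0$,
$$\|\Theta\|_\infty\le M_1,\qquad \Theta_{ij}\le -M_2\quad(i\ne j). \tag{2}$$
True values carry a star, and $P=\sigma(\Theta_\star)$. We also assume $\max_i(G_\star)_{ii}\le M_1$, which holds on the parameter spaces of [9]. When $X=0$, all terms involving $\beta$ or $X$ are omitted.

Fix $k\ge1$. Let $Z_\star Z_\star^\top$, with $Z_\star\in\mathbb R^{n\times k}$, be a best rank $k$ approximation of $G_\star$, and put $\bar G_k=G_\star-Z_\star Z_\star^\top$. Inner-product models are those with $\bar G_k=0$.

## 3 Two model fitting methods

Both methods of [9] use the loss
$$h(\Theta)=\sum_{i,j}\big\{\log(1+e^{\Theta_{ij}})-A_{ij}\Theta_{ij}\big\}. \tag{3}$$

### 3.1 The convex approach

The estimator $(\widehat G,\widehat\alpha,\widehat\beta)$, with logit matrix $\widehat\Theta$, solves
$$\min\ h(\Theta)+\lambda_n\operatorname{Tr}(G)\quad\text{subject to (1) and (2)}. \tag{4}$$

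### 3.2 The non-convex approach

For $x=(Z,\alpha,\beta)$ with $Z\in\mathbb R^{n\times k}$, let
$$\Theta(x)=\alpha\mathbf 1^\top+\mathbf 1\alpha^\top+\beta X+ZZ^\top,\qquad g(x)=h(\Theta(x)).$$
Algorithm 1 of [9] starts from $x^0=(Z^0,\alpha^0,\beta^0)$. It takes simultaneous gradient steps in the three blocks, of sizes $\eta/\|Z^0\|_{\rm op}^2$, $\eta/(2n)$ and $\eta/(2\|X\|_F^2)$. It then projects the blocks onto closed convex sets $\mathcal C_Z,\mathcal C_\alpha,\mathcal C_\beta$.

Give the space of triples the Euclidean norm
$$\|(U,a,b)\|^2=\|Z^0\|_{\rm op}^2\|U\|_F^2+2n\|a\|_2^2+2b^2\|X\|_F^2 .$$
Inner products, gradients and projections on this space always refer to this norm. With $\mathcal C=\mathcal C_Z\times\mathcal C_\alpha\times\mathcal C_\beta$, the algorithm is exactly
$$x^{t+1}=(x^t)^+,\qquad x^+=\mathcal P_{\mathcal C}\big(x-\eta\nabla g(x)\big). \tag{5}$$

## 4 Theoretical results

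Define
$$\zeta_n=\max\Big\{2\|A-P\|_{\rm op},\ \frac{|\langle A-P,X\rangle|}{\sqrt k\,\|X\|_F},\ 1\Big\},\qquad m_n=\max\{ne^{-M_2},\log n\},\qquad \psi_n^2=e^{2M_1}km_n .$$

**Assumption 4.1.** $\|X\|_F^2\ge256\,k\,\|X\|_{\rm op}^2$.

This is the stable rank assumption of [9], with an explicit constant.

### 4.1 Results for the convex approach

**Theorem 4.1** (Theorems 4.1 and 4.3 of [9]). *Under Assumption 4.1, if $\lambda_n\ge\zeta_n$, then*
$$\|\widehat\Theta-\Theta_\star\|_F^2\le C\big(e^{2M_1}\lambda_n^2k+e^{M_1}\lambda_n\|\bar G_k\|_*\big).$$
*If $\lambda_n=C_0\sqrt{m_n}$ for a large enough constant $C_0$, then with probability at least $1-1/n$,*
$$\|\widehat\Theta-\Theta_\star\|_F^2\le CC_0^2\big(\psi_n^2+e^{M_1}\sqrt{m_n}\,\|\bar G_k\|_*\big). \tag{6}$$
*When $\bar G_k=0$, both bounds also hold for $\|\widehat G-G_\star\|_F^2$.*

### 4.2 Results for the non-convex approach

Let $\Lambda=\|Z_\star\|_{\rm op}^2=\|G_\star\|_{\rm op}$, and let $\kappa<\infty$ be the condition number of $Z_\star$. The error metric of [9] is $e_t=e(x^t)$, where
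$$e(x)=\Lambda\min_{R\in O(k)}\|Z-Z_\star R\|_F^2+2n\|\alpha-\alpha_\star\|_2^2+(\beta-\beta_\star)^2\|X\|_F^2 .$$
The target set and the statistical error are
$$\mathcal O=\{(Z_\star R,\alpha_\star,\beta_\star):R\in O(k)\},\qquad \delta^2=e^{2M_1}\zeta_n^2k+e^{M_1}\|\bar G_k\|_F^2 .$$

**Assumption 4.2.** $e_0\le c_0e^{-2M_1}\Lambda^2/\kappa^4$ for a small enough universal constant $c_0$.

**Assumption 4.3.** $\mathcal O\subset\mathcal C$, and every $x\in\mathcal C$ satisfies $Z^\top\mathbf 1=0$ and $\|\Theta(x)\|_\infty\le M_1$.

Assumption 4.2 is the initialization condition of [9]. Assumption 4.3 records the properties of the constraint sets that are used there (see Section 5). We do not require $x^0\in\mathcal C$.

**Theorem 4.2.** *There are universal constants $\rho,c,C>0$ with the following property. Let Assumptions 4.1–4.3 hold, let $0<\eta\le c/(1+\delta/\Lambda)$, and put $q=1-\rho\eta e^{-M_1}/\kappa^2$. Then for all $t\ge1$,*
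$$e_t\le2q^te_0+C\kappa^2\delta^2, \tag{7}$$
$$\|Z^t(Z^t)^\top-Z_\star Z_\star^\top\|_F^2,\ \ \|\Theta(x^t)-\Theta_\star\|_F^2\ \le\ C(q^te_0+\delta^2). \tag{8}$$

The signal conditions in [9] have the form
$$\Lambda\ge C_1\kappa^2e^{M_1}\,\xi\,\max\Big\{\sqrt{\eta ke^{M_1}},\ \sqrt\eta\,\|\bar G_k\|_F/\zeta_n,\ 1\Big\} \tag{9}$$
for a large enough constant $C_1$ and two choices of $\xi$.

**Corollary 4.1** (Theorems 4.2 and 4.4 of [9]). *Let Assumptions 4.1–4.3 hold, and let $\eta>0$ be at most a small universal constant.*

1. *Deterministic bound: if (9) holds with $\xi=\zeta_n^2$, then (7) and (8) hold.*
2. *Probabilistic bound: on an event of probability at least $1-1/n$, condition (9) with $\xi=\sqrt{ne^{-M_2}}$ implies (7) and (8) with $\delta^2$ replaced by $\psi_n^2+e^{M_1}\|\bar G_k\|_F^2$. Both errors in (8) are then at most $C\kappa^2(\psi_n^2+e^{M_1}\|\bar G_k\|_F^2)$ once*
$$t>T_0=\log\Big(\frac{M_1^2\,n}{\kappa^2e^{4M_1-M_2}k^2}\Big)\Big/\log(1/q).$$

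*Remark 4.1.* If the factor 2 in (7) is replaced by 3, Step 4 of the proof can be omitted. The other steps need only $e_0\le c_0e^{-M_1}\Lambda^2/\kappa^2$, which is weaker than Assumption 4.2.

## 5 Discussion

Numbering in this section refers to the arXiv version [9].

**Constraint sets.** The sets in [9] have the form
$$\mathcal C_Z=\{Z^\top\mathbf 1=0,\ \max_i\|Z_{i*}\|_2^2\le r_1\},\qquad \mathcal C_\alpha=\{\|\alpha\|_\infty\le r_2\},\qquad \mathcal C_\beta=\{|\beta|\|X\|_\infty\le r_3\},$$
with $(G_\star)_{ii}\le r_1$, $\alpha_\star\in\mathcal C_\alpha$ and $\beta_\star\in\mathcal C_\beta$. (The row norms are squared, as in Remark 4.3 there.) Since $0\preceq Z_\star Z_\star^\top\preceq G_\star$, we have $\mathcal O\subset\mathcal C$. So Assumption 4.3 holds whenever $r_1+2r_2+r_3\le M_1$.

The proof in [9] uses the bound $\|\Theta(x)\|_\infty\le M_1$. The printed radii, however, give $4M_1/3$, or $3M_1/2$ when $X=0$, because $\alpha$ enters twice. Halving $r_2$ or enlarging $M_1$ corrects this.

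Our proof also covers the printed radii, with $e^{M_1}$ replaced throughout Theorem 4.2 and its assumptions by $7(1+M_1)e^{M_1}$. Appendix A.1 verifies this and shows that the extra factor in the contraction rate is then unavoidable. For bounded $M_1$, all these readings agree up to constants.

**Very sparse networks.** In (6), [9] prints $\sqrt{ne^{-M_2}}$ where its proof gives $\sqrt{m_n}$. The two agree when $ne^{-M_2}\ge\log n$. Appendix A.2 shows that the printed form can fail otherwise.

**Number of iterations.** The denominator of $T_0$ is printed as $\log q$. We have corrected its sign.

**Accumulated errors.** The induction in [9, Lemma 8.7] iterates the one-step bound but keeps only one copy of its additive error. Our contraction has no additive error, so Corollary 4.1 confirms that (9) is nevertheless sufficient.

## 6 Proofs of main theorems

Write $E=A-P$ and $\tau=e^{-M_1}$. We have $\nabla h(\Theta)=\sigma(\Theta)-A$. Also $0\le\sigma'\le1/4$ everywhere, and $\sigma'\ge\tau/4$ on $[-M_1,M_1]$. Taylor's formula gives
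$$0\le h(\Theta+V)-h(\Theta)-\langle\nabla h(\Theta),V\rangle\le\tfrac18\|V\|_F^2\quad\text{for all }\Theta,V, \tag{10}$$
$$r(V):=h(\Theta_\star+V)-h(\Theta_\star)+\langle E,V\rangle\ge\tfrac\tau8\|V\|_F^2\quad\text{if }\|\Theta_\star+V\|_\infty\le M_1. \tag{11}$$
If $H$ is symmetric and $H\mathbf 1=0$, then $W=H+a\mathbf 1^\top+\mathbf 1a^\top$ satisfies
$$\|W\|_F^2=\|H\|_F^2+\|a\mathbf 1^\top+\mathbf 1a^\top\|_F^2\ge\|H\|_F^2+2n\|a\|_2^2. \tag{12}$$

The following lemma handles the covariate and the noise for both methods.

**Lemma 6.1.** *Let Assumption 4.1 hold. Let $V=W+bX$, where $\|W\|_*\le4\sqrt k\|W\|_F+s$ for some real $s$. Then $s\ge-8\sqrt k\|V\|_F$, and*
$$\|W\|_F,\ \|bX\|_F\le3\|V\|_F+\frac{s}{12\sqrt k},\qquad |\langle E,V\rangle|\le\zeta_n\Big(7\sqrt k\|V\|_F+\frac34s\Big).$$

*Proof.* Put $w=\|W\|_*/(16\sqrt k)$. Since $b\|X\|_F^2=\langle V,X\rangle-\langle W,X\rangle$, trace duality gives
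$$\|bX\|_F\le\|V\|_F+w,\qquad\text{hence}\qquad\|W\|_F\le2\|V\|_F+w.$$
Substituting into the hypothesis yields $0\le w\le\frac23\|V\|_F+s/(12\sqrt k)$. This proves all claims but the last, which follows from
$$|\langle E,V\rangle|\le\tfrac12\zeta_n\|W\|_*+\zeta_n\sqrt k\|bX\|_F\le\zeta_n\sqrt k\,(\|V\|_F+9w).\qquad\square$$

### 6.1 Proof of Theorem 4.1

Let $V=\widehat\Theta-\Theta_\star$, $H=\widehat G-G_\star$ and $W=V-(\widehat\beta-\beta_\star)X$. Since $-H\preceq G_\star$, the ordered eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $-H$ are at most those of $G_\star$. Using this for $j>k$ and Cauchy–Schwarz for $j\le k$,
$$\|H\|_*=\operatorname{Tr}H+2\sum_j\max(\nu_j,0)\le\operatorname{Tr}H+2\sqrt k\|H\|_F+2\|\bar G_k\|_* .$$
The matrix $W-H$ has rank at most two. So, by (12), Lemma 6.1 applies with $s=\operatorname{Tr}H+2\|\bar G_k\|_*$.

The truth is feasible for (4). Comparing objective values and using (11) and Lemma 6.1, we get
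$$\tfrac\tau8\|V\|_F^2\le\langle E,V\rangle-\lambda_n\operatorname{Tr}H\le\lambda_n\big(7\sqrt k\|V\|_F-\tfrac14s+2\|\bar G_k\|_*\big). \tag{13}$$
Since $-s/4\le2\sqrt k\|V\|_F$, solving this quadratic inequality gives the first bound.

If $\bar G_k=0$, then (13) forces $s\le28\sqrt k\|V\|_F$, and so $\|H\|_F\le\|W\|_F\le6\|V\|_F$. The bound (6) follows from Lemma 6.4 below. $\square$

### 6.2 Proof of Theorem 4.2

Let $\Theta_k=\Theta_\star-\bar G_k$, which is the value of $\Theta(\cdot)$ on $\mathcal O$. Subtract a constant from $h$ so that $h(\Theta_k)=0$. Put
$$\mu=\tau/\kappa^2,\qquad \varepsilon=400\tau\delta^2,\qquad D(x)=\|\Theta(x)-\Theta_k\|_F,\qquad d(x)=\min_{y\in\mathcal O}\|x-y\|.$$
The argument takes place in the two sets
$$\mathcal B=\{x:d(x)\le\Lambda\},\qquad \mathcal S=\{x\in\mathcal C:g(x)\le3\varepsilon\}.$$

Assumption 4.2 gives $\big|\|Z^0\|_{\rm op}-\sqrt\Lambda\big|\le\sqrt{e_0/\Lambda}\le\mu\sqrt{c_0\Lambda}$. Hence $\big|\|Z^0\|_{\rm op}^2/\Lambda-1\big|\le\omega$, where $\omega=3\mu\sqrt{c_0}\le1/3$. Therefore
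$$(1-\omega)\,e(x)\le d(x)^2\le2e(x). \tag{14}$$
The constants $C$ below do not depend on how small $c_0$ and $c$ are chosen.

Call $V$ *structured* if $V=W+bX$ with $\operatorname{rank}W\le16k$. Lemma 6.1 applies to such $V$ with $s=0$. We use two more lemmas, proved in Sections 6.2.1 and 6.2.2.

**Lemma 6.2** (Growth). *If $V$ is structured, then $h(\Theta_k+V)\le\frac12\|V\|_F^2+\varepsilon$. If $x\in\mathcal C$, then*
$$g(x)+\varepsilon\ge\tfrac{\tau}{32}D(x)^2,\qquad \|ZZ^\top-Z_\star Z_\star^\top\|_F\le3D(x),\qquad e(x)\le27\kappa^2D(x)^2 .$$
*In particular, $D(x)\le C\delta$ on $\mathcal S$.*

**Lemma 6.3** (One step). *Let $x\in\mathcal B\cup\mathcal S$ and $y\in\mathcal C$, and let $\Delta$ be the $Z$-block of $y-x$. Then*
$$g(x^+)+\frac{\|x^+-y\|^2}{2\eta}\le h\big(\Theta(y)-\Delta\Delta^\top\big)+\frac{\|x-y\|^2}{2\eta}. \tag{15}$$
*Moreover, $D(x)\le8d(x)$ and $\|\nabla g(x)\|\le C(d(x)+\delta)$ on $\mathcal B$.*

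**Proof of Theorem 4.2.** Write $d_t=d(x^t)$. Take $\rho=1/7000$ and $c_0\le\rho/8$.

*Step 1: the iterates never leave $\mathcal S$.* For $x\in\mathcal S$, taking $y=x$ in (15) gives $g(x^+)\le g(x)$.

*Step 2: outside $\mathcal S$ they contract.* We show by induction that
$$x^t\notin\mathcal S\quad\Longrightarrow\quad d_t^2\le q^{2t}d_0^2. \tag{16}$$
The case $t=0$ is trivial. Suppose $x^{t+1}\notin\mathcal S$. By Step 1, $x^t\notin\mathcal S$, so $d_t^2\le d_0^2\le2e_0\le\rho\mu\Lambda^2/4$. In particular $x^t\in\mathcal B$.

Apply (15) with $y$ a point of $\mathcal O$ nearest to $x^t$. Then $\Theta(y)=\Theta_k$ and $\|\Delta\Delta^\top\|_F\le2d_t^2/\Lambda$. The upper bound in Lemma 6.2 gives
$$d_{t+1}^2+2\eta\big(g(x^{t+1})-\varepsilon\big)\le d_t^2+4\eta d_t^4/\Lambda^2\le(1+\rho\eta\mu)\,d_t^2 .$$
Because $g(x^{t+1})>3\varepsilon$, Lemma 6.2 and (14) also give
$$2\big(g(x^{t+1})-\varepsilon\big)\ge g(x^{t+1})+\varepsilon\ge\frac{\mu}{32\cdot27\cdot2}\,d_{t+1}^2\ge4\rho\mu\,d_{t+1}^2 .$$
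Thus
$$d_{t+1}^2\le\frac{1+\rho\eta\mu}{1+4\rho\eta\mu}\,d_t^2\le(1-2\rho\eta\mu)\,d_t^2\le q^2d_t^2,$$
which proves (16).

*Step 3: the error bounds.* If $x^t\in\mathcal S$, then $D(x^t)\le C\delta$ and $e_t\le C\kappa^2\delta^2$. If not, then (14), (16) and Lemma 6.3 give
$$D(x^t)^2\le128\,q^{2t}e_0,\qquad e_t\le\frac{2}{1-\omega}\,q^{2t}e_0. \tag{17}$$
Together with Lemma 6.2 and $\|\bar G_k\|_F\le\delta$, this proves (8). It also proves (7) with 3 in place of 2.

*Step 4: the constant 2.* Only the case $x^t\notin\mathcal S$ remains. The blockwise projections are nonexpansive and fix $\mathcal O$. So the gradient bound in Lemma 6.3 and (16) give, for a universal $C_2\ge1$,
$$\sqrt{e_{j+1}}\le\sqrt{e_j}+C_2\eta(\sqrt{e_0}+\delta),\qquad j<t.$$
If $\eta t\le1/(10C_2)$, then $e_t\le(1.1\sqrt{e_0}+0.1\delta)^2\le1.4e_0+\delta^2$ and $q^t\ge0.9$, so (7) holds. Otherwise $q^t\le\exp(-\rho\mu/(10C_2))\le1-\omega$ for small enough $c_0$, and (17) gives (7). $\square$

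#### 6.2.1 Proof of Lemma 6.2

For structured $V$, the definition of $r$ and Lemma 6.1 give
$$h(\Theta_k+V)=r(V-\bar G_k)-r(-\bar G_k)-\langle E,V\rangle,\qquad |\langle E,V\rangle|\le\tfrac{\tau}{32}\|V\|_F^2+392\,\zeta_n^2k/\tau .$$
Note that $\varepsilon=400(\zeta_n^2k/\tau+\|\bar G_k\|_F^2)$ and
$$\tfrac12\|V\|_F^2-\|\bar G_k\|_F^2\le\|V-\bar G_k\|_F^2\le2\|V\|_F^2+2\|\bar G_k\|_F^2 .$$
The upper bound on $h$ now follows from (10). For $x\in\mathcal C$, take $V=\Theta(x)-\Theta_k$. Applying (11) to $r(V-\bar G_k)$ and (10) to $r(-\bar G_k)$ gives the lower bound on $g(x)$.

Next let $H=ZZ^\top-Z_\star Z_\star^\top$. By Lemma 6.1 and (12),
$$\|H\|_F^2+2n\|\alpha-\alpha_\star\|_2^2\le9D(x)^2,\qquad(\beta-\beta_\star)^2\|X\|_F^2\le9D(x)^2. \tag{18}$$
By the polar decomposition, there is $R\in O(k)$ such that $Y=Z_\star R$ makes $Y^\top Z$ symmetric and positive semidefinite. Put $\Sigma=Z+Y$ and $\Delta=Z-Y$. Then $H=\frac12(\Sigma\Delta^\top+\Delta\Sigma^\top)$, the matrix $\Sigma^\top\Delta=Z^\top Z-Y^\top Y$ is symmetric, and $\Sigma^\top\Sigma\succeq Y^\top Y\succeq(\Lambda/\kappa^2)I$. Hence
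$$\|H\|_F^2=\tfrac12\|\Sigma\Delta^\top\|_F^2+\tfrac12\|\Sigma^\top\Delta\|_F^2\ge\frac{\Lambda}{2\kappa^2}\|\Delta\|_F^2 .$$
With (18), this gives $e(x)\le(18\kappa^2+9)D(x)^2$. $\square$

#### 6.2.2 Proof of Lemma 6.3

For $u=(U,a,b)$ we have the exact expansion
$$\Theta(x+u)=\Theta(x)+\Theta'_xu+UU^\top,\qquad \Theta'_xu=ZU^\top+UZ^\top+a\mathbf 1^\top+\mathbf 1a^\top+bX .$$
Both increments are structured. Since $\|Z^0\|_{\rm op}^2\ge2\Lambda/3$,
$$\|\Theta'_xu\|_F\le3\big(1+\|Z\|_{\rm op}/\sqrt\Lambda\big)\|u\|,\qquad\|UU^\top\|_F\le2\|u\|^2/\Lambda. \tag{19}$$
Also $\nabla h(\Theta(x))=\sigma(\Theta(x))-\sigma(\Theta_\star)-E$. So, for structured $V$, Lemma 6.1 gives
$$|\langle\nabla h(\Theta(x)),V\rangle|\le8(D(x)+\delta)\|V\|_F. \tag{20}$$
Taking $V=\Theta'_xu$ shows that $\|\nabla g(x)\|\le24(1+\|Z\|_{\rm op}/\sqrt\Lambda)(D(x)+\delta)$.

On $\mathcal B$ we have $\|Z\|_{\rm op}\le3\sqrt\Lambda$, and (19), applied at a nearest point of $\mathcal O$, gives $D(x)\le8d(x)$. This proves the last sentence of the lemma. On $\mathcal S$, Lemma 6.2 gives $D(x)\le C\delta$ and $\|Z\|_{\rm op}^2\le\Lambda+3D(x)$. With $L=1+\delta/\Lambda$, in both cases
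$$\|Z\|_{\rm op}^2+D(x)+\delta\le CL\Lambda,\qquad \|\mathcal P_{\mathcal C}x-x\|\le\Lambda .$$

Now take $u=x^+-x$. Since the projection is nonexpansive and $\eta L\le c\le1$,
$$\|u\|\le\eta\|\nabla g(x)\|+\Lambda\le C\sqrt L\,\Lambda .$$
So (19) gives $\|\Theta'_xu+UU^\top\|_F\le C\sqrt L\|u\|$. By (10), (19) and (20), for small enough $c$,
$$g(x^+)-g(x)-\langle\nabla g(x),u\rangle\le\langle\nabla h(\Theta(x)),UU^\top\rangle+\tfrac18\|\Theta'_xu+UU^\top\|_F^2\le CL\|u\|^2\le\frac{\|u\|^2}{2\eta}.$$
The optimality condition for the projection in (5) gives
$$\langle\nabla g(x),x^+-y\rangle\le\frac{\langle x-x^+,x^+-y\rangle}{\eta}=\frac{\|x-y\|^2-\|x^+-y\|^2-\|u\|^2}{2\eta}.$$
Convexity of $h$ gives
$$g(x)+\langle\nabla g(x),y-x\rangle\le h\big(\Theta(x)+\Theta'_x(y-x)\big)=h\big(\Theta(y)-\Delta\Delta^\top\big).$$
The sum of the last three displays is (15). $\square$

### 6.3 Probabilistic bounds and proof of Corollary 4.1

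**Lemma 6.4.** *With probability at least $1-1/n$, $\zeta_n\le C\sqrt{m_n}$.*

*Proof.* We use the following case of [8, Theorem 5.2]. If a graph has independent edges and $m\ge\max\{n\max_{ij}\mathbb EA_{ij},\log n\}$, then $\|A-\mathbb EA\|_{\rm op}\le C\sqrt m$ with probability at least $1-n^{-2}$. This applies with $m=m_n$, and $P-\mathbb EA$ is diagonal with norm at most 1.

Hoeffding's inequality [5], applied to $\langle E,X\rangle=2\sum_{i<j}E_{ij}X_{ij}$, gives $\mathbb P(|\langle E,X\rangle|>v\|X\|_F)\le2e^{-v^2}$. Take $v^2=3\log n$ and use a union bound. $\square$

**Proof of Corollary 4.1.** In both parts, $e^{M_1/2}\xi\ge\zeta_n/C$. In part 1 this holds because $\zeta_n\ge1$. In part 2 it holds on the event of Lemma 6.4, because $e^{M_1/2}\xi\ge\sqrt n\ge\sqrt{m_n}$. Hence (9) gives $\sqrt\eta\,\delta\le C\Lambda/C_1$. For small $\eta$ and large $C_1$, this implies the step size condition of Theorem 4.2.

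On the event of Lemma 6.4 we also have $\delta^2\le C\psi_n^2+e^{M_1}\|\bar G_k\|_F^2$. Finally, $\Lambda/\kappa^2$ is the $k$th eigenvalue of $G_\star$, so it is at most $\operatorname{Tr}(G_\star)/k\le nM_1/k$. For $t>T_0$, Assumption 4.2 then gives $q^te_0\le c_0\kappa^2e^{2M_1-M_2}n\le\kappa^2\psi_n^2$. $\square$

## Appendix A. Necessity of the corrections

Nothing in this appendix is used in Section 6. Both examples have $X=0$ and $k=1$, and we work on the event of Lemma 6.4.

### A.1 The printed radii

The entrywise bound on the iterates is used only through (11). With the printed radii, $V=\Theta(x)-\Theta_\star$ has entries of size at most $5M_1/2$. Within distance 1 of $[-M_1,M_1]$ we have $\sigma'\ge e^{-M_1-1}/4$. By convexity, an entry $v$ therefore contributes at least $\frac18e^{-M_1-1}\min(v^2,|v|)$ to $r(V)$. So (11), and with it Section 6.2, holds for $\tau=e^{-M_1}/(7(1+M_1))$.

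To see that the factor $M_1$ is needed, fix a large $M_1$ and a small $\eta$, and let $n\to\infty$ through even values. Let $Z_\star$ have entries $\pm\sqrt{M_1}/2$, half of each sign, and let $\alpha_\star=-\frac38M_1\mathbf 1$. The entries of $\Theta_\star$ are $-M_1/2$ and $-M_1$.

Put $\theta=e^{-3M_1}$ and choose $\lfloor\theta n\rfloor$ nodes of each sign. Form $x^0$ from the truth by multiplying their positions by $5/4$ and lowering their $\alpha_i$ by $M_1/16$. Then $x^0$ respects the printed radii $r_1=r_2=M_1/2$. Also $e_0\asymp\theta M_1^2n^2$, $\Lambda=nM_1/4$ and $\delta^2=O(n)$. So Assumption 4.2 holds for either value of $\tau$, and the probabilistic form of (9) holds.

An entry of $\Theta$ with exactly one chosen index either is unchanged or falls from $-M_1$ to $-9M_1/8$. It contributes at most $M_1e^{-M_1}/8$ to $r$. Hence, for large $n$,
$$g(x^0)+\varepsilon\le C(\theta M_1e^{-M_1}+\theta^2M_1^2)n^2+o(n^2)\le Ce^{-M_1}e_0/M_1 .$$
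While the iterates stay in $\mathcal B$, summing (15) with $y=x$ and applying Cauchy–Schwarz gives
$$\|x^t-x^0\|^2\le2\eta t\,\big(g(x^0)+\varepsilon\big).$$
By induction, $x^t\in\mathcal B$ and $e_t\ge e_0/2$ for all $t\le cM_1e^{M_1}/\eta$. For large $M_1$, this rules out (7) with $q=1-\rho\eta e^{-M_1}$ and universal $\rho$.

### A.2 The printed form of (6)

Let $p\to\infty$, and let $n$ be a multiple of $p$ with $p^4\le\log n\le2p^4$. Set $ne^{-M_2}=p^3$ and $M_1=M_2+1$. Let $B$ be block diagonal with $p$ equal all-one blocks. Take
$$\Theta_\star=B-M_1\mathbf 1\mathbf 1^\top,\qquad G_\star=B-\mathbf 1\mathbf 1^\top/p .$$

The matrix $\widetilde\Theta=-M_1\mathbf 1\mathbf 1^\top$ is feasible for (4) with $G=0$, and $\|P-\sigma(\widetilde\Theta)\|_{\rm op}\le p^2\le\sqrt{\log n}$. For large $C_0$, the deterministic part of Theorem 4.1 therefore applies with $\widetilde\Theta$ in the role of the truth. It gives $\|\widehat\Theta-\widetilde\Theta\|_F^2=O(n^2/p^2)$.

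Since $\|\Theta_\star-\widetilde\Theta\|_F^2=n^2/p$, it follows that $\|\widehat\Theta-\Theta_\star\|_F^2\sim n^2/p$. But $\|\bar G_1\|_*\le n$, so the printed bound is
$$C\big(\psi_n^2+e^{M_1-M_2/2}\sqrt n\,\|\bar G_1\|_*\big)=O(n^2/p^{3/2}),$$
which is of smaller order.

## References

[1] V. Charisopoulos, Y. Chen, D. Davis, M. Díaz, L. Ding and D. Drusvyatskiy. Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. *Found. Comput. Math.* 21, 2021.

[2] Y. Chen and M. J. Wainwright. Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees. arXiv:1509.03025, 2015.

[3] C. Cui and G. Xu. Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446, 2026.

[4] D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.* 43, 2018.

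[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[6] P. D. Hoff, A. E. Raftery and M. S. Handcock. Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.* 97, 2002.

[7] V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39, 2011.

[8] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.

[9] Zhuang Ma and Zongming Ma. Exploration of large networks with covariates via fast and universal latent space model fitting. arXiv:1705.02372, 2017.

[10] Zhuang Ma, Zongming Ma and H. Yuan. Universal latent space model fitting for large networks with edge covariates. *J. Mach. Learn. Res.* 21(4):1–67, 2020.

[11] Ziye Ma and S. Sojoudi. Noisy low-rank matrix optimization: geometry of local minima and convergence rate. arXiv:2203.03899, 2022.

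[12] I. Necoara, Yu. Nesterov and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.* 175, 2019.

[13] Y. Tian, J. Sun and Y. He. Bridging theory and practice: statistical inference for latent space models of networks. arXiv:2605.08677, 2026.

[14] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
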